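\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\1}{\mathbf 1}
\newcommand{\BII}{B^{I\!I}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\noi}{\noindent}

\begin{document}
\sloppy
\title{A short proof of asymptotic normality for kernel regression with fractional local to unity root errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main nonparametric theorem of De Brabanter and Sabzikar, in corrected form: the Priestley--Chao estimator is jointly asymptotically normal under fractional local to unity root (FLUR) errors. The innovations are i.i.d.\ with finite variance, and the kernel is Lipschitz with compact support. The memory parameter $d$ is not a negative integer, and $d<1/2$ under weak tempering. One $L^2$ limit of Fourier transforms gives the variance, the normality and the independence at distinct points, in all three tempering regimes. Apart from constants, the printed statement needs two corrections. The regime is set by the tempering parameter times the window length, rather than the sample size, and for $d<-1$ the kernel needs $-d$ derivatives in $L^2$. Counterexamples show that neither correction can be omitted.
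\end{abstract}

\section{Introduction}

This paper concerns kernel regression when the errors come from a fractional version of the local to unity root model. With $L$ the lag operator and $N$ the sample size, the FLUR model is
\begin{equation}\label{flur}
(1-e^{-\lambda_N}L)^dX(j)=\zeta(j),\qquad 0<\lambda_N\to0,
\end{equation}
where $\{\zeta(j)\}_{j\in\Z}$ are i.i.d.\ with mean zero and variance one, and $d\in\R\setminus\{-1,-2,\ldots\}$. Its stationary solution is an example of the tempered linear process of Sabzikar and Surgailis \cite{SS1},
\begin{equation}\label{tlp}
X_{d,\lambda_N}(j)=\sum_{k=0}^\infty e^{-\lambda_Nk}\,b_d(k)\,\zeta(j-k),\qquad j\in\Z,
\end{equation}
whose real coefficients satisfy
\begin{align}
&b_d(k)\sim\frac{c_d}{\Gamma(d)}\,k^{d-1}\quad(k\to\infty), && \text{if } d\ne0,\label{b1}\\
&\sum_{k\ge0}k^jb_d(k)=0\quad(0\le j\le\lfloor-d\rfloor), && \text{if } d<0,\label{b2}\\
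&\sum_{k\ge0}|b_0(k)|<\infty,\quad \sum_{k\ge0}b_0(k)=c_0, && \text{if } d=0.\label{b3}
\end{align}
The constant $c_d\neq0$ only multiplies the limits, so we take $c_d=1$. Model \eqref{flur} corresponds to $b_d=\beta_d$, where $(1-z)^{-d}=\sum_k\beta_d(k)z^k$. These binomial coefficients satisfy \eqref{b1} by Stirling's formula, and they are positive when $d>0$.

De Brabanter and Sabzikar \cite{DS} studied the regression model and the Priestley--Chao estimator \cite{PC}
\begin{equation}\label{model}
Y(j)=m\Big(\frac jN\Big)+X_{d,\lambda_N}(j),\qquad
\hat m(x)=\frac1{Nh}\sum_{j=1}^NK\Big(\frac{Nx-j}{Nh}\Big)Y(j).
\end{equation}
Their main result on this model is stated in three stages, as Theorems 3.1--3.3 of \cite{DS}. It asserts that the centered and scaled values $\hat m(x_1),\ldots,\hat m(x_k)$ converge to independent normal variables under strong, weak and moderate tempering. For untempered long memory errors such results go back to Cs\"org\H{o} and Mielniczuk \cite{CM} and Deo \cite{Deo}.

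The argument in \cite{DS} has two parts. Normality is deduced by summation by parts from the invariance principle \cite[Theorem 4.3]{SS1}. That principle is proved regime by regime, and its functional form assumes more than two moments under strong tempering and for $d<0$. Independence is then obtained by approximating $K$ by step functions and truncating the moving average, under the extra assumption $h\log(Nh)\to0$.

Our contribution is to replace both parts by one computation. The centered estimator is a linear form in the innovations. The Fourier series of its coefficients is the product of a transfer function and a Riemann sum for $\hat K$. We show that this product, rescaled and with its phase factors removed, converges in $L^2(\R)$. Parseval's identity then gives the variance, the Riemann--Lebesgue lemma gives vanishing covariances, and the Cauchy--Schwarz inequality gives Lindeberg's condition. For $d>0$, positivity reduces general coefficients to the binomial ones, whose transfer function is explicit. The proof uses no invariance principle, tightness, stochastic integration or Tauberian theorem. It needs only two moments and does not need $h\log(Nh)\to0$.

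The theorem cannot be proved exactly as printed, because its strongly and moderately tempered parts are false in that form. The estimator uses about $2Nh$ observations, so the regime is set by $\lim Nh\lambda_N$ and not by $\lim N\lambda_N$. In addition, for $d<-1$ the kernel must be smoother than is assumed in \cite{DS}. Theorem~\ref{main} makes these two changes, corrects some constants, and covers every value of $d$ claimed in each regime. Proposition~\ref{sharp} gives the counterexamples.

The ingredients of the proof have a long history. Proving normality by bounding the largest coefficient of a linear form is classical; see Ibragimov and Linnik \cite{IL} and Peligrad and Utev \cite{PU}. The works closest in method are those of Robinson \cite{Rob} and Abadir et al.\ \cite{ADGK}, who apply this idea to kernel regression with a fixed error process. Robinson also treats long, short and negative memory together, through the spectrum near zero. Fourier transforms of the weights are used by Pipiras and Taqqu \cite{PT}, by Sabzikar \cite{Sab} and in \cite[Lemma A.2]{DS}, there to extend a partial sum limit to weighted sums. The recent paper of Yu \cite{Yu} treats partial sums for a tempered filter of order $1/k$ by time domain methods.

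Section~\ref{sec2} describes the limit laws. Section~\ref{sec3} states the theorem and compares it with the printed version. Section~\ref{sec4} records what the same argument gives for the weighted sums of parametric regression. The proofs are in Appendix~\ref{proofs}.

Throughout, $C$ is a positive constant that does not depend on $N$ and may change from line to line. Limits are taken as $N\to\infty$ unless stated otherwise, and $\tod$ is convergence in distribution. We write $\N_-=\{-1,-2,\ldots\}$, $\int=\int_\R$ and $\hat f(\omega)=\int f(u)e^{-i\omega u}du$. The symbol $\|\cdot\|_2$ is the norm of $L^2(\R)$ or of square summable sequences.

\section{TFBMII: Definition and limiting variances}\label{sec2}

Let $d\in\R\setminus\N_-$ and $\ell\in[0,\infty]$, with $d<1/2$ if $\ell=0$. Put
\begin{equation}\label{H}
H_{d,\ell}(\omega)=\begin{cases}|\ell+i\omega|^{-d},&\ell<\infty,\\ 1,&\ell=\infty,\end{cases}
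\qquad
\sigma^2_{d,\ell}(f)=\frac1{2\pi}\int H_{d,\ell}(\omega)^2|\hat f(\omega)|^2d\omega .
\end{equation}
All limits below are centered normal laws with variance of this form. The rest of this section only translates \eqref{H} into the notation of \cite{DS}; it is not used in the proof of Theorem~\ref{main}.

For $d>-1/2$ and $\ell<\infty$, the tempered fractional Brownian motion of the second kind (TFBMII) is the centered continuous Gaussian process with covariance
\begin{equation}\label{cov}
\E\,\BII_{d,\ell}(t)\BII_{d,\ell}(s)=\frac1{2\pi}\int e_t(\omega)\overline{e_s(\omega)}\,H_{d,\ell}(\omega)^2d\omega,
\qquad e_t(\omega)=\frac{e^{i\omega t}-1}{i\omega};
\end{equation}
see \cite{SS2} and \cite[(2.8)]{DS}. For $\ell=0$ it is a fractional Brownian motion. For $\ell=\infty$ and any $d$, formula \eqref{cov} defines standard Brownian motion, which we also denote by $\BII_{d,\infty}$.

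\begin{prop}\label{forms}
Let $K$ be Lipschitz on $\R$ and vanish outside $[-1,1]$.

\noi(i) If $d>-1/2$ or $\ell=\infty$, then $\int_0^2K'(1-t)\BII_{d,\ell}(t)\,dt$ has the law $N(0,\sigma^2_{d,\ell}(K))$.

\noi(ii) We have $\sigma^2_{d,\infty}(K)=\int K^2$. If $d>0$ and $\ell<\infty$, then
$\sigma^2_{d,\ell}(K)=\iint K(u)K(v)\gamma_{d,\ell}(|u-v|)\,du\,dv$, where
\[
\gamma_{d,0}(t)=\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}\,t^{2d-1},\qquad
\gamma_{d,\ell}(t)=\frac{1}{\sqrt\pi\,\Gamma(d)}\Big(\frac t{2\ell}\Big)^{d-\frac12}\mathsf K_{d-\frac12}(\ell t)\quad(\ell>0),
\]
and $\mathsf K_\nu$ is the modified Bessel function of the second kind.
\end{prop}

\section{Nonparametric regression on an equispaced design with FLUR errors}\label{sec3}

We consider model \eqref{model} with errors satisfying \eqref{tlp}--\eqref{b3} and $c_d=1$, under the following assumptions.

\smallskip
{\bf Assumption 1.} The tempering parameter satisfies $0<\lambda_N\to0$ and $Nh\lambda_N\to\ell\in[0,\infty]$.

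{\bf Assumption 2.} The bandwidth satisfies $h\to0$ and $Nh\to\infty$.

{\bf Assumption 3.} The kernel $K$ is Lipschitz on $\R$ and vanishes outside $[-1,1]$. If $d<-1$, then also
\begin{equation}\label{sob}
\int|\omega|^{-2d}|\hat K(\omega)|^2d\omega<\infty .
\end{equation}
The kernel need not be symmetric or nonnegative.

\begin{thm}\label{main}
Let Assumptions 1--3 hold and let $d\in\R\setminus\N_-$. Consider the cases
\begin{itemize}
\item[(a)] $\ell=\infty$, with $A_N=\lambda_N^d\sqrt{Nh}$;
\item[(b)] $\ell=0$ and $d<1/2$, with $A_N=(Nh)^{1/2-d}$;
\item[(c)] $0<\ell<\infty$, with $A_N=(Nh)^{1/2-d}$.
\end{itemize}
In each case, for all $k\ge1$ and $0<x_1<\cdots<x_k<1$,
\[
A_N\big(\hat m(x_1)-\E\hat m(x_1),\ldots,\hat m(x_k)-\E\hat m(x_k)\big)\tod\sigma_{d,\ell}(K)\,(\xi_1,\ldots,\xi_k),
\]
where $\xi_1,\ldots,\xi_k$ are independent standard normal variables.
\end{thm}

\begin{rem}{\rm
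This is the corrected form of \cite[Theorem 3.3]{DS}, with wider ranges of $d$ in (b) and (c). For $k=1$, parts (i) and (ii) of Proposition~\ref{forms} turn it into the corrected forms of Theorems 3.1 and 3.2 of \cite{DS}, respectively.

The constants differ from the printed ones in three places. The factor $1/\Gamma(d+1)$ in (3.8) and (3.10) of \cite{DS} is already part of the definition of TFBMII. Formula (3.13) there omits the constant in $\gamma_{d,0}$. The constant in (3.14) there is twice ours. As a check, $\gamma_{1,\ell}(t)=e^{-\ell t}/(2\ell)$ is the Ornstein--Uhlenbeck covariance.}
\end{rem}

In \cite{DS} the three cases are defined by $\lambda_*=\lim N\lambda_N$, and \eqref{sob} is not assumed in case (a). Since $\lambda_*=0$ implies $\ell=0$, case (b) holds under the printed hypothesis. Cases (a) and (c) do not, as the next result shows. The proof in \cite{DS} applies the invariance principle to sums of $\lfloor Nht\rfloor$ terms, so it too relies on Assumption 1 in the form given here.

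\begin{prop}\label{sharp}
Let the errors follow \eqref{flur} with Gaussian innovations, and let Assumption 2 hold. Let $K$ be a Lipschitz probability density vanishing outside $[-1,1]$. Fix $0<x<1$ and put $\Delta_N=\hat m(x)-\E\hat m(x)$.

\noi(i) If $d>0$ and $\lambda_N=1/(Nh)$, then $N\lambda_N\to\infty$, but $\lambda_N^d\sqrt{Nh}\,\Delta_N\tod N(0,\sigma^2_{d,1}(K))$ and $\sigma^2_{d,1}(K)<\int K^2$.

\noi(ii) Let $N\lambda_N\to\lambda_*\in(0,\infty)$. If $0<d<1/2$, then $(Nh)^{1/2-d}\Delta_N\tod N(0,\sigma^2_{d,0}(K))$, whatever the value of $\lambda_*$. If $d\ge1/2$, this sequence is not tight.

\noi(iii) If $d<-1$ and \eqref{sob} fails, there is a sequence $\lambda_N\to0$ with $Nh\lambda_N\to\infty$ for which $\lambda_N^d\sqrt{Nh}\,\Delta_N$ is not tight.
\end{prop}

\begin{rem}{\rm
The biweight kernel $K(u)=\frac{15}{16}(1-u^2)^2\1_{[-1,1]}(u)$ is a continuously differentiable symmetric density, and $\hat K(\omega)=-15\,\omega^{-3}\sin\omega+O(\omega^{-4})$ at infinity. Part (iii) applies to it for every noninteger $d\le-5/2$.}
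\end{rem}

\section{Weighted sums for piecewise polynomial regression}\label{sec4}

When the weights spread over the whole sample, the regime is indeed set by $N\lambda_N$. The same proof applies, and for $d>-1/2$ it allows the weight function to jump.

\begin{thm}\label{bv}
Assume \eqref{tlp}--\eqref{b3} with $c_d=1$, $0<\lambda_N\to0$ and $N\lambda_N\to\lambda_*\in[0,\infty]$. Let $d>-1/2$, with $d<1/2$ if $\lambda_*=0$. Put $\varepsilon=\lambda_N$ if $\lambda_*=\infty$, and $\varepsilon=1/N$ otherwise. If $f:\R\to\R$ has compact support and bounded variation, then
\[
\frac{\varepsilon^d}{\sqrt N}\sum_{j\in\Z}f\Big(\frac jN\Big)X_{d,\lambda_N}(j)\tod N\big(0,\sigma^2_{d,\lambda_*}(f)\big).
\]
\end{thm}

\begin{rem}{\rm
Piecewise polynomials on $[0,1]$ are admissible weights. By the Cram\'er--Wold device, Theorem~\ref{bv} therefore gives the limit of the linear term in the least squares expansion of \cite[Section 4]{DS}, for the stated range of $d$. The expansion itself is a separate result, which we do not treat.}
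\end{rem}

\appendix
\section{Proofs}\label{proofs}

We first prove two lemmas, one on the filter and one on the kernel. Write $n=Nh$, which need not be an integer, and $u_j=(Nx-j)/n$. We take $N$ so large that $n\ge1$ and $\lambda_N\le1$. Define
\[
\Psi(s)=\sum_{k\ge0}b_d(k)e^{-sk},\qquad
W_{N,x}(\omega)=\frac1n\sum_{j\in\Z}K(u_j)e^{-i\omega u_j},
\]
for $\omega\in\R$ and $s$ in the rectangle $D=\{0<\operatorname{Re}s\le1,\ |\operatorname{Im}s|\le\pi\}$.

The first lemma is an Abelian estimate. For real $s$ its limit appears in \cite[(6.3)]{SS1}; compare also \cite[Lemma A.1]{DS}.

\begin{lem}\label{filter}
If $b_d=\beta_d$ or $d\le0$, then $|s|^d|\Psi(s)|$ is bounded on $D$ and tends to $1$ as $s\to0$ in $D$.
\end{lem}

\noi{\bf Proof of Lemma~\ref{filter}:}
If $b_d=\beta_d$, then $\Psi(s)=(1-e^{-s})^{-d}$. The claim follows because $(1-e^{-s})/s$ is continuous and nonzero on the closure of $D$, with value $1$ at $0$. If $d=0$, it follows from \eqref{b3} by dominated convergence.

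Let $d<0$ and $p=\lfloor-d\rfloor$, so that $p<-d<p+1$. The sequence $\beta_d$ satisfies \eqref{b2}, since $\sum k^p|\beta_d(k)|<\infty$ and the derivatives of $(1-e^{-s})^{-d}$ of orders $0,\ldots,p$ vanish as $s\downarrow0$. Hence $\rho(k)=b_d(k)-\beta_d(k)=o(k^{d-1})$ satisfies \eqref{b2} as well. In $\sum\rho(k)e^{-sk}$ we may therefore subtract from $e^{-sk}$ its Taylor polynomial of degree $p$. The remainder is at most $C\min(|sk|^{p+1},|sk|^p)$ in modulus, because $\operatorname{Re}s>0$. Thus, as $s\to0$,
\[
|\Psi(s)-(1-e^{-s})^{-d}|\le C|s|^{p+1}\sum_{k\le1/|s|}k^{p+1}|\rho(k)|+C|s|^p\sum_{k>1/|s|}k^p|\rho(k)|=o(|s|^{-d}).
\]
This gives the limit. Boundedness away from $0$ follows from $\sum|b_d(k)|<\infty$. \hfill$\Box$

\medskip
Put $r=\max(1,-d)$. Under Assumption 3 we have $\int|\omega|^{2r}|\hat K(\omega)|^2d\omega<\infty$; for $r=1$ this holds because $K'\in L^2(\R)$. The second lemma is the usual aliasing estimate of trigonometric interpolation (compare \cite{KO}).

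\begin{lem}\label{kernel}
Under Assumptions 2 and 3, the functions $W_{N,x}$ are uniformly bounded and converge pointwise to $\hat K$. For every $M>0$,
\begin{equation}\label{tail}
\int_{M<|\omega|\le\pi n}|\omega|^{2r}|W_{N,x}(\omega)|^2d\omega\le4\int_{|\omega|>M}|\omega|^{2r}|\hat K(\omega)|^2d\omega .
\end{equation}
\end{lem}

\noi{\bf Proof of Lemma~\ref{kernel}:}
The first two claims hold because $W_{N,x}(\omega)$ is a Riemann sum for $\hat K(\omega)$ with mesh $1/n$. As a function of the real variable $Nx$, this sum is Lipschitz and $1$-periodic, so it equals its Fourier series. The Fourier coefficients are $\hat K(\omega_q)$, where $\omega_q=\omega+2\pi nq$ and $q\in\Z$.

Let $0<|\omega|\le\pi n$. Then $|\omega_q|\ge(2|q|-1)|\omega|$ for $q\ne0$, so $\sum_q|\omega/\omega_q|^{2r}\le1+\pi^2/4<4$. By the Cauchy--Schwarz inequality,
\[
|\omega|^{2r}|W_{N,x}(\omega)|^2\le|\omega|^{2r}\Big(\sum_q|\hat K(\omega_q)|\Big)^2\le4\sum_q|\omega_q|^{2r}|\hat K(\omega_q)|^2 .
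\]
Integrate over $M<|\omega|\le\pi n$. The translates of this set by $2\pi nq$ are disjoint up to endpoints and lie outside $[-M,M]$, which gives \eqref{tail}. \hfill$\Box$

\medskip
\noi{\bf Proof of Theorem~\ref{main}:}
Put $\varepsilon=\lambda_N$ in case (a), and $\varepsilon=1/n$ in cases (b) and (c). Then $\varepsilon\to0$ and $A_N=\varepsilon^d\sqrt n$. For fixed $0<x<1$ and large $N$, we have $K(u_j)=0$ unless $1\le j\le N$. Hence
\begin{equation}\label{lin}
A_N\big(\hat m(x)-\E\hat m(x)\big)=\sum_{t\in\Z}a_{N,x}(t)\zeta(t),\qquad
a_{N,x}(t)=\frac{\varepsilon^d}{\sqrt n}\sum_{k\ge0}e^{-\lambda_Nk}b_d(k)K(u_{t+k}).
\end{equation}
The sequence $a_{N,x}$ is a summable convolution, with Fourier series
\[
\sum_ta_{N,x}(t)e^{i\omega t/n}=\sqrt n\,e^{i\omega x/h}\,\varepsilon^d\,\Psi(\lambda_N+i\omega/n)\,W_{N,x}(\omega).
\]
Set $H_N(\omega)=\varepsilon^d|\Psi(\lambda_N+i\omega/n)|\1_{\{|\omega|\le\pi n\}}$ and $F_{N,x}=H_NW_{N,x}$. Parseval's identity and Fourier inversion on $[-\pi n,\pi n]$ give
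\begin{align}
\sum_ta_{N,x}(t)a_{N,y}(t)&=\frac1{2\pi}\int e^{i\omega(x-y)/h}F_{N,x}(\omega)\overline{F_{N,y}(\omega)}\,d\omega,\label{pars}\\
\sup_t|a_{N,x}(t)|&\le\frac1{2\pi\sqrt n}\int_{-\pi n}^{\pi n}|F_{N,x}(\omega)|\,d\omega.\label{inv}
\end{align}
In Steps 1 and 2 we assume that $b_d=\beta_d$ or $d\le0$. Step 3 removes this restriction.

\smallskip
{\bf Step 1:} $F_{N,x}\to F:=H_{d,\ell}\hat K$ in $L^2(\R)$.
For $|\omega|\le\pi n$ and $s=\lambda_N+i\omega/n\in D$, write
\[
H_N(\omega)=|s/\varepsilon|^{-d}\cdot|s|^d|\Psi(s)| .
\]
Here $s/\varepsilon$ equals $1+i\omega/(n\lambda_N)$ in case (a), and $n\lambda_N+i\omega$ in cases (b) and (c). By Lemma~\ref{filter}, $H_N(\omega)\to H_{d,\ell}(\omega)$ for $\omega\ne0$, and $H_N\le CG$ for large $N$, where
\[
G(\omega)=\begin{cases}(1+|\omega|)^{-d},&d\le0,\\ 1,&d>0,\ \ell>0,\\ |\omega|^{-d},&0<d<1/2,\ \ell=0.\end{cases}
\]
The function $G$ is locally square integrable. By Lemma~\ref{kernel} and dominated convergence, $F_{N,x}\to F$ in $L^2[-M,M]$ for every $M$. Also $G(\omega)\le C|\omega|^r$ for $|\omega|\ge1$. So for $M\ge1$, \eqref{tail} gives
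\begin{equation}\label{Ftail}
\int_{|\omega|>M}\big(|F_{N,x}|^2+|F|^2\big)d\omega\le C\int_{|\omega|>M}|\omega|^{2r}|\hat K(\omega)|^2d\omega .
\end{equation}
The right side does not depend on $N$ and tends to $0$ as $M\to\infty$. This proves Step 1.

\smallskip
{\bf Step 2:} The limit law.
By Step 1, $F_{N,x}\overline{F_{N,y}}\to|F|^2$ in $L^1(\R)$. So \eqref{pars} tends to $\sigma^2_{d,\ell}(K)$ if $x=y$. If $x\ne y$, it tends to $0$ by the Riemann--Lebesgue lemma, since $|x-y|/h\to\infty$. Next, split the integral in \eqref{inv} at $|\omega|=\sqrt n$. The Cauchy--Schwarz inequality and Step 1 give
\[
\sup_t|a_{N,x}(t)|\le n^{-1/4}\|F_{N,x}\|_2+\big\|F_{N,x}\1_{\{|\omega|>\sqrt n\}}\big\|_2\to0 .
\]
For real $\theta_1,\ldots,\theta_k$, the sequence $a_N=\sum_j\theta_ja_{N,x_j}$ therefore satisfies
\[
\sup_t|a_N(t)|\to0,\qquad \|a_N\|_2^2\to v:=\sigma^2_{d,\ell}(K)\sum_j\theta_j^2 .
\]
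Since $\log\E e^{iu\zeta(0)}=-u^2/2+o(u^2)$ as $u\to0$, we get $\E\exp\{i\sum_ta_N(t)\zeta(t)\}\to e^{-v/2}$. By L\'evy's continuity theorem, this is the asserted convergence.

\smallskip
{\bf Step 3:} General coefficients with $d>0$.
Let $a^0_{N,x}$ be given by \eqref{lin} with $\beta_d$ in place of $b_d$. Let $a^+_{N,x}$ be the same sequence with $|K|$ in place of $K$. Steps 1 and 2 apply to both, because $|K|$ is Lipschitz. In particular $\|a^+_{N,x}\|_2\le C$.

Fix $\delta>0$. By \eqref{b1} there is $k_0$ such that $|b_d(k)-\beta_d(k)|\le\delta\beta_d(k)$ for $k>k_0$. Since $\beta_d>0$,
\[
|a_{N,x}(t)-a^0_{N,x}(t)|\le\delta\,a^+_{N,x}(t)+C_\delta\frac{\varepsilon^d}{\sqrt n}\sum_{k=0}^{k_0}|K(u_{t+k})| .
\]
As $\sum_tK(u_t)^2\le Cn$, this gives $\|a_{N,x}-a^0_{N,x}\|_2\le C\delta+C'_\delta\,\varepsilon^d$. Let $N\to\infty$ and then $\delta\to0$. The linear forms \eqref{lin} for $b_d$ and for $\beta_d$ differ by $o(1)$ in mean square, so they have the same joint limit. \hfill$\Box$

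\medskip
\noi{\bf Proof of Proposition~\ref{forms}:}
(i) The integral is a centered Gaussian variable. Since $K(\pm1)=0$, integration by parts gives
\[
\int_0^2K'(1-t)e_t(\omega)\,dt=\int_0^2K(1-t)e^{i\omega t}dt=e^{i\omega}\hat K(\omega).
\]
The variance now follows from \eqref{cov}. Fubini's theorem applies because $|e_t(\omega)|\le2\min(1,1/|\omega|)$ for $0\le t\le2$.

(ii) The case $\ell=\infty$ is Plancherel's identity. For $0<\ell<\infty$, the function $g(u)=u^{d-1}e^{-\ell u}\1_{\{u>0\}}/\Gamma(d)$ satisfies $|\hat g|=H_{d,\ell}$. Hence $\sigma^2_{d,\ell}(K)=\|K*g\|_2^2$, which is the stated double integral with
\[
\gamma_{d,\ell}(t)=\frac{e^{-\ell t}}{\Gamma(d)^2}\int_0^\infty u^{d-1}(u+t)^{d-1}e^{-2\ell u}du .
\]
The last integral equals $\pi^{-1/2}\Gamma(d)(t/2\ell)^{d-1/2}e^{\ell t}\mathsf K_{d-1/2}(\ell t)$; see \cite[3.383.8]{GR}. For $\ell=0$ and $d<1/2$, let $\ell\downarrow0$. The integral increases to $t^{2d-1}\Gamma(d)\Gamma(1-2d)/\Gamma(1-d)$, and dominated convergence applies to both expressions for the variance. \hfill$\Box$

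\medskip
\noi{\bf Proof of Proposition~\ref{sharp}:}
(i) Here $\ell=1$ and $\lambda_N^d\sqrt n=n^{1/2-d}$. Apply Theorem~\ref{main}(c), and note that $H_{d,1}(\omega)<1$ for $\omega\ne0$.

(ii) Here $\ell=0$, so for $d<1/2$ Theorem~\ref{main}(b) applies. For $d\ge1/2$ and $\varepsilon=1/n$, identity \eqref{pars} and the pointwise convergence $F_{N,x}(\omega)\to|\omega|^{-d}\hat K(\omega)$, $\omega\neq0$, remain valid. Since $\hat K(0)=1$, the variance tends to infinity by Fatou's lemma. A Gaussian sequence with unbounded variance is not tight.

(iii) Put $V_N=\int_{-\pi n}^{\pi n}|\omega|^{-2d}|W_{N,x}(\omega)|^2d\omega$. This quantity does not depend on $\lambda_N$, and $V_N\to\infty$ by Fatou's lemma. On $D$ we have $|\Psi(s)|=|1-e^{-s}|^{-d}\ge C^{-1}|\operatorname{Im}s|^{-d}$. So \eqref{pars} with $\varepsilon=\lambda_N$ gives
\[
\operatorname{Var}\big(\lambda_N^d\sqrt n\,\Delta_N\big)\ge C^{-1}(n\lambda_N)^{2d}V_N .
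\]
Choose $n\lambda_N=\min\big(\sqrt n,\,V_N^{1/(4|d|)}\big)$. Then $\lambda_N\to0$ and $n\lambda_N\to\infty$, while the variance is at least $C^{-1}V_N^{1/2}\to\infty$. \hfill$\Box$

\medskip
\noi{\bf Proof of Theorem~\ref{bv}:}
The normalized sum is the linear form in \eqref{lin} with $h=1$, $n=N$, $x=0$ and $K(u)=f(-u)$, so that $\ell=\lambda_*$. The proof of Theorem~\ref{main} used $h\to0$ only to extend the sum to $\Z$ and to separate distinct points, and neither is needed here. The Riemann sums $W_{N,0}$ are still uniformly bounded and converge pointwise to $\hat K$.

It remains to replace \eqref{Ftail}. Summation by parts bounds $N|1-e^{i\omega/N}|\,|W_{N,0}(\omega)|$ by the total variation of $f$. Thus $|W_{N,0}(\omega)|\le C/|\omega|$ for $|\omega|\le\pi N$. The left side of \eqref{Ftail} is then at most $C\int_{|\omega|>M}G(\omega)^2\omega^{-2}d\omega$, which tends to $0$ as $M\to\infty$ because $d>-1/2$. Steps 2 and 3 are unchanged, since $|f|$ also has bounded variation. \hfill$\Box$

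\begin{thebibliography}{99}

\bibitem{ADGK} K.~M. Abadir, W. Distaso, L. Giraitis and H.~L. Koul (2014). Asymptotic normality for weighted sums of linear processes. {\it Econometric Theory} 30, 252--284.

\bibitem{CM} S. Cs\"org\H{o} and J. Mielniczuk (1995). Nonparametric regression under long-range dependent normal errors. {\it Ann. Statist.} 23, 1000--1014.

\bibitem{DS} K. De Brabanter and F. Sabzikar (2020). Asymptotic theory for regression models with fractional local to unity root errors. arXiv:2002.09753. All numbering and comments refer to the version of February 2020.

\bibitem{Deo} R.~S. Deo (1997). Nonparametric regression with long-memory errors. {\it Statist. Probab. Lett.} 33, 89--94.

\bibitem{GR} I.~S. Gradshteyn and I.~M. Ryzhik (2007). {\it Table of Integrals, Series, and Products}, 7th ed. Academic Press.

\bibitem{IL} I.~A. Ibragimov and Yu.~V. Linnik (1971). {\it Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

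\bibitem{KO} H.-O. Kreiss and J. Oliger (1979). Stability of the Fourier method. {\it SIAM J. Numer. Anal.} 16, 421--433.

\bibitem{PU} M. Peligrad and S. Utev (1997). Central limit theorem for linear processes. {\it Ann. Probab.} 25, 443--456.

\bibitem{PT} V. Pipiras and M.~S. Taqqu (2000). Convergence of weighted sums of random variables with long-range dependence. {\it Stochastic Process. Appl.} 90, 157--174.

\bibitem{PC} M.~B. Priestley and M.~T. Chao (1972). Non-parametric function fitting. {\it J. Roy. Statist. Soc. Ser. B} 34, 385--392.

\bibitem{Rob} P.~M. Robinson (1997). Large-sample inference for nonparametric regression with dependent errors. {\it Ann. Statist.} 25, 2054--2083.

\bibitem{Sab} F. Sabzikar (2014). Invariance principle for tempered fractional time series models. arXiv:1407.4109.

\bibitem{SS1} F. Sabzikar and D. Surgailis (2018). Invariance principles for tempered fractionally integrated processes. {\it Stochastic Process. Appl.} 128, 3419--3438. arXiv:1703.02467.

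\bibitem{SS2} F. Sabzikar and D. Surgailis (2018). Tempered fractional Brownian and stable motions of second kind. {\it Statist. Probab. Lett.} 132, 17--27. arXiv:1702.07258.

\bibitem{Yu} Q. Yu (2026). Limit theorems for tempered linear processes with innovations in the domain of attraction of a stable law. arXiv:2608.01674.

\end{thebibliography}
\end{document}
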